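# Optimal Expert Heterogeneity in Contaminated Mixtures of Many Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

A contaminated mixture of experts adds trainable adapters to a frozen pre-trained classifier. Yan et al. (2026) argue that heterogeneous experts make this model more sample-efficient. Their analysis has one adapter, and its heterogeneous regime requires that the adapter cannot reproduce the pre-trained model. Low-rank adapters always can. We study $k$ adapters of rank $q$ in dimension $d$, all free to merge with the pre-trained expert, and ask which frozen down-projections give the best minimax rate of parameter estimation.

A shared projection gives the rate $n^{-1/(4k)}$. Independent random projections reduce the exponent from linear to logarithmic in $k$. For $q=d^{o(1)}$ and $k=d^{a+o(1)}$ with $a$ not an integer, they give the rate $n^{-1/(2\lceil a\rceil+2)}$, and no choice of projections does better. The optimal rate is $n^{-1/4}$ exactly when $kq\le d$. For $q\le d/4$ it then stays at $n^{-1/6}$ until $kq$ is of order $d^2$. Maximum likelihood attains these rates without logarithmic factors, with an unknown softmax gate and no separation between experts.

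## 1 Introduction

A mixture of experts (MoE) combines several predictors through an input-dependent gate [1]. In a contaminated MoE one expert is a frozen pre-trained model and the others are adapters trained on a new task [2, 3]. The motivating example is low-rank adaptation (LoRA) [4].

Yan, Le, Pham, Nguyen and Ho [5] studied this model for classification with one adapter. They obtain slow rates when the adapter can merge with the pre-trained expert, and parametric rates when it comes from a different family that rules merging out. They recommend heterogeneous experts and leave the case of several adapters open.

Their mechanism is not available to LoRA. An update $\Delta_i=A_iB_i$ vanishes at $B_i=0$, so every adapter family contains the pre-trained model, and all experts can collide there. In finite mixtures, a collision of $k$ components makes the sample size needed for accuracy $\epsilon$ grow like $\epsilon^{-\Theta(k)}$ [6, 7]. It is therefore unclear whether heterogeneity can help such adapters at all.

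We answer this when the down-projections $A_i$ are frozen, as in [8]. The tuple $A=(A_1,\dots,A_k)$ is then a *design* chosen before training. It is homogeneous if all $A_i$ are equal.

**Contributions.** Write the minimax rate of a design as $n^{-1/(2r)}$ and call $r$ its exponent.

*1. Homogeneous-expert regime.* As a baseline, Theorem 1 shows that a shared projection has exponent $2k$. Training the projections or varying the ranks does not change this.

*2. Heterogeneous-expert regime.* Our main results are Theorems 2 and 3. Random projections of rank $q\le d/4$ have exponent at most $l+1$ until $kq$ is of order $d^l$. Lower bounds valid for *every* design show that this is optimal for small ranks. The best exponent is then $1+\lceil\log_d k\rceil$, away from the jumps of this function. Theorem 4 treats ranks close to $d$.

**Table 1.** Minimax exponents, where $N(d,l)=\binom{d+l-1}{l}$. No design improves on rows 2–4, or on row 5 by more than an absolute factor.

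| Projections | Range | Exponent $r$ |
|---|---|---|
| Shared | all $k,q,d$ | $2k$ |
| Random | $kq\le d$ | $2$ |
| Random | $q<d/2$, $\ d<kq<N(d-2q,2)/2$ | $3$ |
| Random | $l\ge3$, $\ q<d/3$, $\ N(d+1,l-1)\le k<N(d-3q,l)/(2q)$ | $l+1$ |
| Random | $d-q\ge 2k$ | $\asymp\min\{k,\,d/(d-q)\}$ |

**Notation.** We write $[k]=\{1,\dots,k\}$. Norms of vectors, matrices and tensors are Euclidean. We denote the point mass at $a$ by $\delta_a$ and the first Wasserstein distance by $W_1$. Symmetric tensors are written as products, so $v^m=v^{\otimes m}\in\mathrm{Sym}^m\mathbb C^d$. This space has dimension $N(d,m)$. Constants in $\lesssim$ may depend on the model, including $k$, $d$ and $A$, but not on $n$ or the unknown parameters.

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times[K]$, with $K\ge2$. Put $J=K-1$. An expert has a parameter $\eta=(\eta_1,\dots,\eta_J)\in\mathbb R^{d\times J}$, with $\eta_K=0$ for the reference class, and

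$$
f(s\mid x,\eta)=\frac{\exp\phi(\eta_s^\top x)}{\sum_{j=1}^K\exp\phi(\eta_j^\top x)}.
$$

The pre-trained parameter $\eta_0=(\eta_{01},\dots,\eta_{0J})$ is known. The conditional law of $Y$ is $p_{G_*}$, where

$$
p_G(s\mid x)=\sum_{i=0}^k g_i(x;G)\,f(s\mid x,\eta_0+\Delta_i),
\qquad
g_i(x;G)=\frac{\pi_ie^{\beta_i^\top x}}{\sum_{j=0}^k\pi_je^{\beta_j^\top x}}.
$$

Here $G=(\pi_i,\beta_i,\Delta_i)_{i\in[k]}$, and $\pi_0=1-\sum_{i\ge1}\pi_i$, $\beta_0=0$, $\Delta_0=0$. For $k=1$ this is the homogeneous model of [5], whose gate bias is $\log(\pi_1/\pi_0)$.

**Assumptions.**

*(i) Experts.* The activation $\phi$ is real analytic on $\mathbb R$, is not a polynomial, and extends to a meromorphic function of finite order on $\mathbb C$. Examples are tanh, sigmoid, GELU and SiLU.

*(ii) Parameter space.* Let $\Xi$ be the set of $G$ with $\pi_0,\dots,\pi_k\ge0$, $\|\beta_i\|\le R'$ and $\|\Delta_i\|\le R$. The radius $R'$ is arbitrary. The radius $R>0$ is such that the $2J$ closed balls of radius $R$ around $\pm\eta_{01},\dots,\pm\eta_{0J}$ are disjoint. This excludes sign flips and relabelings of the classes.

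*(iii) Sampling.* The covariate $X$ is bounded and has a density.

**Designs.** A design consists of $k$ matrices $A_i\in\mathbb R^{d\times q}$ of rank $q\ge1$, with column spaces $V_i$. Let $\Xi(A)\subset\Xi$ be the set where $\Delta_i=A_iB_i$ for some $B_i\in\mathbb R^{q\times J}$. A design is *generic* if its $kdq$ entries are algebraically independent over $\mathbb Q$. Independent Gaussian entries give a generic design with probability one.

The mixing measure and the minimax risk are

$$
\mu_G=\sum_{i=0}^k\pi_i\delta_{\Delta_i},
\qquad
\mathcal R_n(A)=\inf_{\widehat\mu}\sup_{G_*\in\Xi(A)}\mathbb E\,W_1(\widehat\mu,\mu_{G_*}).
$$

The exponent of $A$ is $r(A)=\inf\{r>0:\mathcal R_n(A)\lesssim n^{-1/(2r)}\}$. The slopes $\beta_i$ are nuisance parameters. They have no uniform rate, because they drop out of the model when all $\Delta_i=0$.

**Maximum likelihood estimation (MLE).** We let $\widehat G_n$ be a measurable maximizer of $\sum_{j=1}^n\log p_G(Y_j\mid X_j)$ over $\Xi(A)$.

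**Related work.** Uniform rates with one unknown component are given in [9] for contamination mixtures and in [2, 3, 5] for contaminated MoE. Several unknown experts are treated in [10] for Gaussian responses and in [11] for classification, at a fixed true parameter. For finite mixtures, Heinrich and Kahn [6] and Wu and Yang [7] found the uniform exponent $2k-1$. Recent refinements express rates through the sizes of clusters of components [12], or through the number of active experts under sparse routing [13]. In our problem all experts are active and may form a single cluster.

Among adapter architectures, [14] shares one down-projection between experts. Independent frozen random projections are used in [15], where their near-orthogonality reduces interference between tasks. Our main range is $kq>d$, where the projections cannot be linearly independent. We know of no earlier minimax comparison of designs.

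We borrow the comparison of moments along a tree of clusters from [6, 7], and the use of projections from [16]. Other borrowed tools are credited where they appear.

**Main Challenges.**

*1. One label per input.* At a fixed $x$ the model determines only $K-1$ numbers, and the gate changes with $x$. High moments of $\mu_G$ must be recovered from the dependence on $x$, uniformly over collisions.

*2. The adapters are chosen after the design.* The spaces $V_i$ are generic, but the worst-case vectors inside them are not. It would suffice for the spaces $\mathrm{Sym}^lV_i$ to be independent, a type of property studied in [17]. That forces $kq^l=O(d^l)$ for fixed $l$. We prove a weaker independence that lasts until $kq$ is of order $d^l$.

### 2.2 Fundamental Statistical Properties

Let $\|p_G-p_{G'}\|^2=\mathbb E_X\sum_s(p_G(s\mid X)-p_{G'}(s\mid X))^2$. Class probabilities are bounded below on the support of $X$, so this distance is equivalent to the Hellinger distance between the joint laws.

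**Proposition 1 (Identifiability of moments).** *For each $m\ge1$, uniformly over $G,G'\in\Xi$ and unit vectors $u\in\mathbb R^J$,*

$$
\Big\|\sum_{i=1}^k\pi_i(\Delta_iu)^m-\sum_{i=1}^k\pi_i'(\Delta_i'u)^m\Big\|\lesssim\|p_G-p_{G'}\|.
$$

**Proposition 2 (Density estimation rate).** *The MLE over any compact subset of $\Xi$ containing $G_*$ satisfies $\mathbb E\|p_{\widehat G_n}-p_{G_*}\|^2\lesssim1/n$.*

Both are proved in Appendix B. Together they show that each of these moments is estimated at rate $n^{-1/2}$. It remains to find how many moments a design needs.

## 3 Convergence Analysis of Parameter Estimation

All proofs for this section are in Appendix A.

### 3.1 Homogeneous-expert regime

**Theorem 1.** *For every design,*

$$
\sup_{G_*\in\Xi(A)}\mathbb E\,W_1(\mu_{\widehat G_n},\mu_{G_*})\lesssim n^{-1/(4k)}.
$$

*If $m$ of the spaces $V_i$ share a nonzero vector, then $\mathcal R_n(A)\gtrsim n^{-1/(4m)}$. In particular, a homogeneous design has $\mathcal R_n(A)\asymp n^{-1/(4k)}$.*

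The proof of the upper bound works on any compact subset of $\Xi$, and the lower bound uses only rank-one updates. So LoRA with trainable down-projections also has rate $n^{-1/(4k)}$, whatever ranks the adapters have.

Coordinate masks are also poor designs. If each $V_i$ is spanned by $q$ coordinate vectors, some coordinate is shared by at least $kq/d$ adapters, and so $r(A)\ge2kq/d$.

### 3.2 Heterogeneous-expert regime

A heterogeneous design lets us estimate each adapter under its own index. Define

$$
D(G,G')=\sum_{i=1}^kW_1\big(\pi_i\delta_{\Delta_i}+(1-\pi_i)\delta_0,\ \pi_i'\delta_{\Delta_i'}+(1-\pi_i')\delta_0\big).
$$

By Kantorovich duality, $W_1(\mu_G,\mu_{G'})\le D(G,G')$.

**Theorem 2.** *Let $A$ be generic, and assume one of the following:*

- *(a) $l=1$ and $kq\le d$;*
- *(b) $l=2$, $2q<d$ and $2kq<N(d-2q,2)$;*
- *(c) $l\ge3$, $3q<d$ and $2kq<N(d-3q,l)$.*

*Then $\|p_G-p_{G'}\|\gtrsim D(G,G')^{l+1}$ for all $G,G'\in\Xi(A)$, and*

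$$
\sup_{G_*\in\Xi(A)}\mathbb E\,D(\widehat G_n,G_*)\lesssim n^{-1/(2l+2)},\tag{1}
$$

$$
\sup_{G_*\in\Xi(A)}\mathbb E\sum_{i=1}^k\pi_i^*\|\Delta_i^*\|^l\,\|\widehat\Delta_i-\Delta_i^*\|\lesssim n^{-1/2}.\tag{2}
$$

By (2), an adapter whose weight and update stay away from zero is estimated at the parametric rate, whatever the other adapters do. For $k=l=1$, (2) has the form of the homogeneous adapter bound in [5], without the logarithm.

The next theorem limits what any design can achieve.

**Theorem 3.** *Let $l\ge1$. Suppose that $k\ge N(d+1,l-1)$, or that $l$ is even and $kq\ge N(d+1,l-1)$. Then every design satisfies*

$$
\mathcal R_n(A)\gtrsim n^{-1/(2l+2)}.
$$

For $l=1$ the hypothesis always holds, and for $l=2$ it reads $kq>d$. For fixed $l$ we have $N(d,l)\sim d^l/l!$, so Theorems 2 and 3 give the following law.

**Corollary 1 (Optimal heterogeneity).** *Fix a non-integer $a>0$ and put $l=\lceil a\rceil$. Consider a sequence of models with $d\to\infty$, $q\le d/4$ and $kq=d^{a+o(1)}$. For each sufficiently large $d$, the following hold.*

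1. *If $q=d^{o(1)}$, or $l=1$, or $l$ is even, then generic designs have $\mathcal R_n(A)\asymp n^{-1/(2l+2)}$, and no design has a faster rate.*
2. *In all cases, generic designs have exponent at most $l+1$, and every design has exponent at least $l$.*

For odd $l\ge3$, the second statement uses Theorem 3 with $l-1$ in place of $l$.

**Example.** Take $d=4096$ and $q=16$. The optimal rate is $n^{-1/4}$ for $k\le256$ and $n^{-1/6}$ for $257\le k\le258{,}127$. At $k=1000$, a shared projection has the same number of trainable parameters and rate $n^{-1/4000}$.

The restriction on the rank in (b) cannot be dropped. If $q>d/2$, any two $V_i$ share a line, and $r(A)\ge4$ by Theorem 1. Heterogeneity nevertheless helps at larger ranks.

**Theorem 4.** *Suppose $d-q\ge2k$ and put $\kappa=d/(d-q)$. Every design has $r(A)\ge\min\{2k,\kappa\}$. Generic designs have $r(A)\le\min\{2k,12\kappa\}$, and the MLE achieves this bound.*

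Thus, in high dimension, freezing a different random fraction $\gamma$ of the input directions in each adapter gives an exponent $O(1/\gamma)$, independent of $k$.

For rank one, we can find the exact rate of every design with distinct directions.

**Proposition 3.** *Let $V_i=\mathbb Rv_i$ be distinct lines, and let $l$ be the least positive integer such that $v_1^l,\dots,v_k^l$ are linearly independent. Then $\mathcal R_n(A)\asymp n^{-1/(2l+2)}$.*

For $k\ge2$ distinct lines in a plane, the exponent is $k$. So it is not enough that any two adapter families meet only at the pre-trained model. The rate depends on how all the families are arranged.

## 4 Conclusion

Heterogeneity helps even when it cannot prevent experts from merging. For low-rank adapters it replaces the exponent $2k$ by $1+\lceil\log_dk\rceil$, and independent random projections are an optimal design.

The results have limits. As in [5], each design is assessed on data from its own model, so approximation error is not counted. The rates hold as $n\to\infty$ for a fixed model, with constants that are not explicit, and we do not address computing the MLE. The upper bounds do not cover linear or ReLU activations. The exact exponent remains open between the thresholds of Theorems 2 and 3, which includes the gap of one in Corollary 1. At large rank it is known only up to an absolute factor.

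## Appendix A Proof of Main Results

**Reduction to vectors.** Fix $G,G'\in\Xi(A)$ and put $\varrho=\|p_G-p_{G'}\|$. Consider the pairwise differences $M$ of the matrices $0,\Delta_i,\Delta_i'$. If $w_M$ is a top right singular vector of $M$, then $\|Mu\|\ge J^{-1/2}\|M\|\,|\langle u,w_M\rangle|$. A union bound for a random unit vector gives one $u$ with $\|Mu\|\ge c(k,J)\|M\|$ for all these $M$.

The map $\Delta\mapsto\Delta u$ therefore changes all distances in our losses by bounded factors. So it suffices to prove the upper bounds for

$$
a_i=\Delta_iu\in V_i,\qquad a_i'=\Delta_i'u\in V_i,\qquad
\nu=\sum_{i=0}^k(\pi_i\delta_{a_i}-\pi_i'\delta_{a_i'}).
$$

The measure $\nu$ has total mass zero. By Proposition 1, its moments of any fixed order are $O(\varrho)$. Let $\mathcal S=\{0,a_1,a_1',\dots,a_k,a_k'\}$.

### A.1 Homogeneous-expert regime

The following two lemmas are also used in Section A.2.

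**Lemma 1.** *Suppose that for each $b\in\mathcal S\setminus\{0\}$ and $0<\epsilon\le\|b\|$ there is a product $P$ of at most $r$ affine functions such that:*

- *each factor equals $1$ at $b$ and has gradient $O(1/\epsilon)$;*
- *$P$ vanishes at all points of $\mathcal S$ at distance at least $\epsilon$ from $b$.*

*Then $W_1(\mu_G,\mu_{G'})\lesssim\varrho^{1/r}$.*

*Proof.* Start from the singletons of $\mathcal S$ and repeatedly merge two clusters at minimal distance. Each cluster $T$ gets a base point $b_T\in T$. We show by induction that

$$
\Big|\int_T(\varphi-\varphi(b_T))\,d\nu\Big|\lesssim\varrho^{1/r}\quad\text{for every 1-Lipschitz }\varphi\text{ on }T.\tag{3}
$$

This is trivial for singletons. Suppose $T_1$ and $T_2$ merge at distance $\epsilon$, labelled so that $0\notin T_2$, and put $b=b_{T_2}$. Merging distances do not decrease, so $T_1\cup T_2$ has diameter at most $2k\epsilon$. Every point of $\mathcal S\setminus T_2$, including $0$, is at distance at least $\epsilon$ from $b$.

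The polynomial $P$ for $(b,\epsilon)$ thus vanishes on $\mathcal S\setminus T_2$. It has coefficients $O(\epsilon^{-r})$ and is $O(1/\epsilon)$-Lipschitz on $T_2$. By (3) for $T_2$,

$$
|\nu(T_2)|\le\Big|\int P\,d\nu\Big|+\Big|\int_{T_2}(P-1)\,d\nu\Big|
\lesssim\varrho\,\epsilon^{-r}+\varrho^{1/r}\epsilon^{-1}.
$$

Hence $\epsilon|\nu(T_2)|\lesssim\varrho^{1/r}$ if $\epsilon\ge\varrho^{1/r}$. For smaller $\epsilon$ the same bound follows from $|\nu(T_2)|\le1$.

Give the union the base point $b_{T_1}$. Its integral in (3) is the sum of those for $T_1$ and $T_2$, plus $\nu(T_2)(\varphi(b)-\varphi(b_{T_1}))=O(\varrho^{1/r})$. After at most $2k$ merges we obtain (3) for $\mathcal S$. Kantorovich duality completes the proof. ∎

**Lemma 2.** *Let $v_i,v_i'\in V_i$ and $w_i,w_i'\ge0$. Suppose that $\sigma=\sum_{i=1}^k(w_i\delta_{v_i}-w_i'\delta_{v_i'})$ is nonzero on $\mathbb R^d\setminus\{0\}$ and that its moments of orders $1,\dots,r-1$ vanish. Then $\mathcal R_n(A)\gtrsim n^{-1/(2r)}$.*

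*Proof.* Rescale $\sigma$ so that each of the two sets of weights sums to at most one. For small $\epsilon>0$ put $G=(w_i,0,\epsilon v_ie_1^\top)_i$ and $G'=(w_i',0,\epsilon v_i'e_1^\top)_i$, where $e_1$ is the first basis vector of $\mathbb R^J$. Then $W_1(\mu_G,\mu_{G'})=c\epsilon$ with $c>0$. By Taylor's theorem, uniformly on the support of $X$,

$$
p_G(s\mid x)-p_{G'}(s\mid x)=\int\big[f(s\mid x,\eta_0+\epsilon ve_1^\top)-f(s\mid x,\eta_0)\big]\,d\sigma(v)=O(\epsilon^r).
$$

Class probabilities are bounded below, so the Kullback–Leibler divergence between the two samples is $O(n\epsilon^{2r})$. Take $\epsilon$ to be a small multiple of $n^{-1/(2r)}$ and apply Le Cam's two-point bound. ∎

**Proof of Theorem 1.** For each $z_0\in\mathcal S$ with $\|z_0-b\|\ge\epsilon$, use the factor

$$
z\mapsto\frac{\langle z-z_0,\,b-z_0\rangle}{\|b-z_0\|^2}.\tag{4}
$$

There are at most $2k$ such factors. Lemma 1, Proposition 2 and Jensen's inequality give the upper bound.

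If $m$ spaces share $v\ne0$, take $\sigma=\sum_{j=1}^{2m}(-1)^j\binom{2m}{j}\delta_{jv}$. It has $m$ positive and $m$ negative atoms, and its moments of orders $1,\dots,2m-1$ vanish. Give one atom of each sign to each of the $m$ adapters and apply Lemma 2. ∎

### A.2 Heterogeneous-expert regime

#### A.2.1 Proof of Theorem 2

For a real subspace $V$ with complexification $V_{\mathbb C}$, let

$$
\Sigma_l(V)=\{v^l+w^l:v,w\in V_{\mathbb C}\}\cup\{v^{l-1}w:v,w\in V_{\mathbb C}\}.
$$

This is the cone over the union of the secant and tangent lines of the Veronese variety of $V_{\mathbb C}$. It is closed, because a limit of secant lines of a smooth projective variety is a secant or a tangent line; see [18].

Call a design **$l$-separating** if $T_i\in\Sigma_l(V_i)$ and $\sum_iT_i=0$ force all $T_i=0$.

**Step 1. An $l$-separating design satisfies the conclusions of Theorem 2.**

Contraction with any covector maps $\Sigma_{l+1}(V)$ into $\Sigma_l(V)$, and a tensor whose contractions all vanish is zero. So the design is also $(l+1)$-separating. By compactness and homogeneity, $\max_i\|T_i\|\lesssim\|\sum_iT_i\|$ for $T_i\in\Sigma_m(V_i)$ and $m\in\{l,l+1\}$. Proposition 1 now gives

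$$
\|\pi_ia_i^m-\pi_i'(a_i')^m\|\lesssim\varrho\qquad(i\in[k],\ m=l,l+1).\tag{5}
$$

Fix $i$ and drop it from the notation. For unit vectors $y,y'$, integrate the polynomial $z\mapsto\langle z,y\rangle^l\langle z-a',y'\rangle$ against $\pi\delta_a-\pi'\delta_{a'}$. Only degrees $l$ and $l+1$ occur. Maximizing over $y,y'$ and using (5) gives

$$
\pi\|a\|^l\|a-a'\|\lesssim\varrho.\tag{6}
$$

With Proposition 2, this proves (2).

To bound $D$, assume by symmetry that $\|a\|\ge\|a'\|$. Then $\|a-a'\|\le2\|a\|$, so (6) gives $(\pi\|a-a'\|)^{l+1}\lesssim\varrho$. Also,

$$
|\pi-\pi'|\,\|a'\|^{l+1}\le\|\pi a^{l+1}-\pi'(a')^{l+1}\|+(l+1)\pi\|a\|^l\|a-a'\|\lesssim\varrho.
$$

The $i$th term of $D$ is at most a constant times $\pi\|a-a'\|+|\pi-\pi'|\|a'\|$, which is therefore $O(\varrho^{1/(l+1)})$. This proves the inverse bound, and (1) follows from Proposition 2.

In case (a), generic spaces $V_i$ are linearly independent, so the design is 1-separating. It remains to treat (b) and (c).

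**Step 2. Two algebraic lemmas.**

For a family $\xi$ of complex vectors, let $\operatorname{td}(\xi)$ be the transcendence degree over $\mathbb Q$ of the field generated by their coordinates. The first lemma says that choosing a vector inside a generic $V_i$ loses at most $q$ degrees of freedom.

**Lemma 3.** *Let $A$ be generic. If $\xi$ consists of $s_i\ge0$ linearly independent vectors from $V_{i,\mathbb C}$ for each $i$, then $\operatorname{td}(\xi)\ge(d-q)\sum_is_i$.*

*Proof.* Write the vectors from $V_{i,\mathbb C}$ as the columns of $A_iC_i$, where $C_i\in\mathbb C^{q\times s_i}$ has rank $s_i$. Complete $C_i$ to an invertible matrix with standard basis vectors. This shows that $A_i$ is a rational function of $A_iC_i$, of $C_i$, and of $q-s_i$ columns of $A_i$. Hence

$$
kdq\le\operatorname{td}(\xi)+\sum_i\big[s_iq+(q-s_i)d\big],
$$

which rearranges to the claim. ∎

For a subspace $S\subset\mathrm{Sym}^l\mathbb C^d$ and $1\le t\le d$, define the Zariski-closed cone

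$$
Y_t(S)=\{0\}\cup\{v\ne0:\dim(S\cap v^{l-1}\mathbb C^d)\ge t\}.
$$

**Lemma 4.** *If $\dim Y_t(S)\ge t$, then $\dim S\ge N(t,l)$.*

*Proof.* We use the standard reduction to a Borel-fixed subspace. In the Grassmannian of subspaces of dimension $\dim S$, let $Z$ be the set of $S'$ with $\dim Y_t(S')\ge t$. The pairs $(S',[v])$ with $v\in Y_t(S')$ form a closed subset of the product of the Grassmannian and $\mathbb P^{d-1}$. Upper semicontinuity of fibre dimension for a proper map shows that $Z$ is closed. It is also nonempty and invariant under $GL_d(\mathbb C)$.

Borel's fixed point theorem states that a connected solvable algebraic group acting on a nonempty complete variety has a fixed point [19, Theorem 10.4]. So we may assume that $S$ is invariant under the group $\mathbb B$ of invertible upper triangular matrices.

Let $E_j=\operatorname{span}(e_1,\dots,e_j)$. The nonzero orbits of $\mathbb B$ on $\mathbb C^d$ are the sets $E_j\setminus E_{j-1}$. Since $Y_t(S)$ is closed, invariant and of dimension at least $t$, it contains $e_t$.

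Invariance under diagonal matrices shows that $S$ is spanned by monomials. So $S$ contains at least $t$ of the monomials $e_t^{l-1}e_j$, and one of them has $j\ge t$. If $j>t$, apply the element $e_j\mapsto e_j+e_t$ of $\mathbb B$ and subtract. In either case $e_t^l\in S$.

It follows that $v^l\in S$ for all $v\in E_t\setminus E_{t-1}$. These powers span $\mathrm{Sym}^lE_t$, which has dimension $N(t,l)$. ∎

**Step 3. Generic designs are $l$-separating in cases (b) and (c).**

Suppose that $\sum_iT_i=0$ with $T_i\in\Sigma_l(V_i)$ not all zero. Each nonzero $T_i$ has one of the forms

$$
v^l,\qquad v^l+w^l,\qquad v^{l-1}w,
$$

where the vectors shown lie in $V_{i,\mathbb C}$ and are linearly independent. For $l=2$ the third form is not needed, because $vw$ is a sum of two squares over $\mathbb C$.

Let $\xi$ be the family of all these vectors, and let $L'\le2k$ be their number. Remove the vectors $w$ of the third form, and list the rest as $v_1,\dots,v_L$. Put $\chi=1$ in case (b) and $\chi=2$ in case (c). Then $L\ge1$ and $L'\le\chi L$. Set $t=d-(\chi+1)q$, so that the hypothesis reads $N(t,l)>2kq$.

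The relation has the form $\Phi(\xi)=0$, where $\Phi:\mathbb C^{L'd}\to\mathrm{Sym}^l\mathbb C^d$ is a polynomial map with rational coefficients. Each derivation $\partial$ of the field $\mathbb Q(\xi)$ gives a vector $\partial\xi$ in the kernel of the Jacobian of $\Phi$ at $\xi$, and $\partial\xi$ determines $\partial$. The derivations form a space of dimension $\operatorname{td}(\xi)$ over this field. By Lemma 3, the Jacobian has rank at most $L'd-\operatorname{td}(\xi)\le L'q$.

The image of the Jacobian contains each space $v_j^{l-1}\mathbb C^d$: vary $v_j$ in a pure power, or vary $w$ in the third form. Put $S_j=\sum_{i\le j}v_i^{l-1}\mathbb C^d$, with $S_0=0$, and $\gamma_j=\dim S_j-\dim S_{j-1}$. Then

$$
\sum_{j=1}^L\gamma_j=\dim S_L\le L'q\le\min\{\chi Lq,\ 2kq\}.\tag{7}
$$

Let $\theta_j\le d$ be the transcendence degree of $v_j$ over $\mathbb F_{j-1}=\mathbb Q(v_1,\dots,v_{j-1})$. Lemma 3, applied to $v_1,\dots,v_L$, gives

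$$
\sum_{j=1}^L(d-\theta_j)\le Lq.\tag{8}
$$

Adding (7) and (8), we find an index $j$ with $\gamma_j+(d-\theta_j)\le(\chi+1)q=d-t$. Both terms are nonnegative, so $d-\gamma_j\ge t$ and $\theta_j\ge t$.

Since $\dim(S_{j-1}\cap v_j^{l-1}\mathbb C^d)=d-\gamma_j$, the first inequality says that $v_j\in Y_t(S_{j-1})$. This variety is defined over $\mathbb F_{j-1}$, so the second shows that its dimension is at least $t$. Lemma 4 gives $\dim S_{j-1}\ge N(t,l)>2kq$, contradicting (7). ∎

#### A.2.2 Proofs of Theorem 3 and Proposition 3

**Proof of Theorem 3.** There are $N(d+1,l-1)-1$ monomials in $d$ variables of degrees $1,\dots,l-1$.

Suppose first that $k\ge N(d+1,l-1)$. Choose $v_i\in V_i$ with distinct norms in $(1/2,1]$. There is a nonzero $c\in\mathbb R^k$ with $\sum_ic_iv_i^m=0$ for $1\le m\le l-1$. Put

$$
\sigma=\sum_{i=1}^kc_i\big(\delta_{v_i}-2^l\delta_{v_i/2}\big).\tag{9}
$$

Its $m$th moment is $(1-2^{l-m})\sum_ic_iv_i^m$, which vanishes for $1\le m\le l$. The $2k$ points are distinct and nonzero. Each nonzero summand has one positive and one negative atom, both in $V_i$. Lemma 2 applies with $r=l+1$.

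Suppose next that $l$ is even and $kq\ge N(d+1,l-1)$. On the unit sphere of $V_1\times\dots\times V_k\cong\mathbb R^{kq}$, consider the map

$$
(v_1,\dots,v_k)\mapsto\Big(\sum_i2^{-i}v_i^m\Big)_{m\text{ odd},\ m<l}.
$$

It is continuous and odd, and its target has dimension at most $kq-1$. By the Borsuk–Ulam theorem it has a zero. At that zero, the moments of $\sigma=\sum_i2^{-i}(\delta_{v_i}-\delta_{-v_i})$ of orders $1,\dots,l$ vanish.

Some $v_j$ is nonzero. The mass $\sigma(\{v_j\})$ is a nonempty signed sum of distinct powers of two, so it is nonzero. Lemma 2 applies again. ∎

**Proof of Proposition 3.** Here $\Sigma_l(V_i)=\mathbb Cv_i^l$, so the design is $l$-separating, and Step 1 gives the upper bound. For $l=1$, Theorem 3 gives the lower bound.

For $l\ge2$, choose $y$ orthogonal to no $v_i$ and rescale so that $\langle y,v_i\rangle=1$ for all $i$. By minimality of $l$, there is a nontrivial relation $\sum_ic_iv_i^{l-1}=0$. Contraction with $y$ gives the same relation in all lower degrees. The points $v_i$ and $v_i/2$ are distinct and nonzero, so Lemma 2 applies to (9). ∎

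#### A.2.3 Proof of Theorem 4

Any $\lceil\kappa\rceil-1$ subspaces of codimension $d-q$ share a nonzero vector. Since $\kappa>1$, we have $2(\lceil\kappa\rceil-1)\ge\kappa$. Theorem 1 gives the lower bound, and also $r(A)\le2k$.

Let $A$ be generic and put $M=\lceil2\kappa\rceil$, so that $4M\le12\kappa$. We verify the hypothesis of Lemma 1 with $r=4M$. The counting property below is a form of the subspace design property from coding theory [20]. Matroid partitions are used for interpolation in [21].

Suppose nonzero vectors $v_i\in V_i$, $i\in I$, span a space of dimension $m\le k$. Expressing them in a basis chosen among them shows that their transcendence degree is at most $md+|I|k$. By Lemma 3, $|I|(d-q-k)\le md$. Hence $|I|\le Mm$.

Let $w_1,\dots,w_{2k}$ be the unit directions of the $a_i$ and $a_i'$, using any unit vector of $V_i$ when the point is zero. Every $m$-dimensional subspace contains at most $2Mm$ of them, counted with multiplicity. Let $w_j$ be the direction of $b$, and let $h\le2M$ be the number of directions parallel to it, including itself.

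The remaining directions have nonzero images in $\mathbb R^d/\mathbb Rw_j$. A subspace of this quotient of dimension $m\ge1$ contains at most

$$
2M(m+1)-h\le(4M-h)m
$$

of them. The Rado–Horn theorem [22] states that a finite family of vectors splits into $T$ independent sets if every subfamily has at most $T$ times as many members as its rank. So the remaining directions split into $4M-h$ sets, each independent together with $w_j$.

For each set, choose a linear form that vanishes on it and equals $1$ at $w_j$. Independence is an open condition, so the same partition works for all nearby tuples of directions, with forms of bounded norm. The tuples range over a compact set, so the norms can be bounded uniformly.

Divide these forms by $\|b\|\ge\epsilon$. Add the factor (4) for the origin, and for each of the other $h-1$ points that lies at distance at least $\epsilon$ from $b$. The product has at most $4M$ factors and satisfies the hypothesis of Lemma 1. Proposition 2 completes the proof. ∎

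## Appendix B Proof of Auxiliary Results

Both propositions are checked along analytic arcs. An *arc* is a map $t\mapsto(G_t,G_t')$ that is analytic near $0$ and lies in $\Xi^2$ for small $t\ge0$. It has *contact $h$* if $p_{G_t}(s\mid x)-p_{G_t'}(s\mid x)=O(t^h)$ for every $s$ and every $x\in\mathbb R^d$.

**Lemma 5.** *Let $Q\ge0$ be real analytic near $\Xi^2$. Suppose that for every integer $h\ge0$, we have $Q(G_t,G_t')=O(t^{2h})$ along every arc with contact $h$. Then $Q(G,G')\lesssim\|p_G-p_{G'}\|^2$ on $\Xi^2$.*

*Proof.* Since $X$ is bounded, $\Psi(G,G')=\|p_G-p_{G'}\|^2$ is analytic near $\Xi^2$. If the conclusion fails, the semianalytic set

$$
\{(G,G',\epsilon)\in\Xi^2\times(0,\infty):\Psi<\epsilon Q\}
$$

has a limit point with $\epsilon=0$. The curve selection lemma [23] states that each limit point of a semianalytic set is the starting point of an analytic curve lying in the set for small $t>0$. We obtain an arc on which $Q>0$ for $t>0$ and $\Psi=o(Q)$.

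Expand $p_{G_t}-p_{G_t'}=\sum_jt^j\psi_j(x,s)$. Each $\psi_j$ is analytic in $x\in\mathbb R^d$. If all $\psi_j$ vanish, the hypothesis forces $Q=0$ on the arc, a contradiction. Otherwise let $\psi_h$ be the first nonzero coefficient. Since $X$ has a density, $\Psi\asymp t^{2h}$. The hypothesis then gives $Q=O(\Psi)$, again a contradiction. ∎

### B.1 Proof of Proposition 2

Let $\Omega$ be an open ball containing the support of $X$. Let $\mathcal H=H^d(\Omega)^K$ be the Sobolev space, viewed as a space of functions of $(x,s)$. By Sobolev embedding, point evaluations on $\mathcal H$ are uniformly bounded. Hence the difference $P_n-P$ between the empirical and true expectations is an average of $n$ bounded, independent, centred elements of the Hilbert space $\mathcal H^*$. This gives $\mathbb E\|P_n-P\|_{\mathcal H^*}^2\lesssim1/n$.

The function $Q=\|\log(p_G/p_{G'})\|_{\mathcal H}^2$ is analytic near $\Xi^2$. On an arc with contact $h$, the log-ratio is $t^h$ times a function analytic in $(t,x)$. So Lemma 5 gives

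$$
\|\log(p_G/p_{G'})\|_{\mathcal H}\lesssim\|p_G-p_{G'}\|.
$$

Put $\ell=\log(p_{\widehat G_n}/p_{G_*})$. By Pinsker's inequality and $P_n\ell\ge0$,

$$
\tfrac12\|p_{\widehat G_n}-p_{G_*}\|^2\le-P\ell\le(P_n-P)\ell\lesssim\|p_{\widehat G_n}-p_{G_*}\|\,\|P_n-P\|_{\mathcal H^*}.
$$

Cancel one factor, square, and take expectations. ∎

### B.2 Proof of Proposition 1

Let $\mathcal M$ be the field of meromorphic functions of finite order in a variable $\zeta\in\mathbb C$. It is closed under differentiation. For $z\in\mathbb R^J$ put

$$
F(z)=\Big(e^{\phi(0)}+\sum_{s=1}^Je^{\phi(z_s)}\Big)^{-1},
$$

so that $f(K\mid x,\eta)=e^{\phi(0)}F(\eta^\top x)$.

**Lemma 6.** *Let $\omega^1,\omega^2,\dots$ be finitely many distinct vectors in $\mathbb R^J$ with nonzero entries. Suppose that $|\omega_s^b|=|\omega_{s'}^{b'}|$ only if $s=s'$ and $\omega_s^b=\omega_s^{b'}$. Then the germs at $0$ of the functions $\zeta\mapsto(\partial^\alpha F)(\zeta\omega^b)$, over all $b$ and all multi-indices $\alpha$, are linearly independent over $\mathcal M$.*

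*Proof.* Let $\lambda_1,\dots,\lambda_L$ be the distinct entries of the vectors, and put $y_j=\exp\phi(\lambda_j\zeta)$. We first show that the $y_j$ are algebraically independent over $\mathcal M$, by the argument of the Kolchin–Ostrowski theorem [24].

If they are not, take a relation among Laurent monomials in the $y_j$ with the fewest terms. Divide by one term to write it as $\sum_\gamma c_\gamma y^\gamma=1$, with nonzero $c_\gamma\in\mathcal M$ and $\gamma\in\mathbb Z^L\setminus\{0\}$. Since $y_j'/y_j\in\mathcal M$, differentiation gives a shorter relation, which must be trivial. So each $c_\gamma y^\gamma$ is constant. Thus $e^H\in\mathcal M$ for some $H=\sum_j\gamma_j\phi(\lambda_j\zeta)$ with $\gamma\ne0$.

A pole of $H$ would be an essential singularity of $e^H$, so $H$ is entire. By Hadamard's factorization theorem, $H$ is a polynomial. But

$$
H^{(m)}(0)=\phi^{(m)}(0)\sum_j\gamma_j\lambda_j^m.
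$$

The sum is nonzero for all large $m$, because the $|\lambda_j|$ are distinct and positive. The first factor is nonzero for infinitely many $m$. This is a contradiction.

Now put $y_{b,s}=\exp\phi(\zeta\omega_s^b)$ and $Z_b=e^{\phi(0)}+\sum_sy_{b,s}$. The $Z_b$ are pairwise non-proportional polynomials of degree one in the polynomial ring $\mathcal M[y]$. Differentiation gives

$$
(\partial^\alpha F)(\zeta\omega^b)=(-1)^{|\alpha|}|\alpha|!\,\frac{\prod_s\big(\phi'(\zeta\omega_s^b)\,y_{b,s}\big)^{\alpha_s}}{Z_b^{|\alpha|+1}}+\frac{P_{b,\alpha}}{Z_b^{|\alpha|}},\qquad P_{b,\alpha}\in\mathcal M[y].
$$

Suppose there is a nontrivial linear relation with coefficients $c_{b,\alpha}\in\mathcal M$. Choose a $b$ that occurs in it, and let $m$ be the largest $|\alpha|$ occurring with this $b$. Clearing denominators shows that $Z_b$ divides

$$
\sum_{|\alpha|=m}c_{b,\alpha}\prod_s\big(\phi'(\zeta\omega_s^b)\,y_{b,s}\big)^{\alpha_s}.
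$$

This is a nonzero homogeneous polynomial in $y$, so all its factors are homogeneous. Since $Z_b$ is not homogeneous, we have a contradiction. ∎

**Proof of Proposition 1.** Let $Q(G,G')$ be the sum of the squared coefficients of the polynomial

$$
\Lambda(x,u)=\sum_i\pi_i(x^\top\Delta_iu)^m-\sum_i\pi_i'(x^\top\Delta_i'u)^m.
$$

It suffices to check the hypothesis of Lemma 5 for $Q$. Take an arc with contact $h$, and let $\eta^1,\eta^2,\dots$ be the distinct values at $t=0$ of the matrices $\eta_0+\Delta_i(t)$ and $\eta_0+\Delta_i'(t)$, $0\le i\le k$. By Assumption (ii), the vectors $\omega^b=(\eta^b)^\top x$ satisfy the hypothesis of Lemma 6 for all $x$ outside finitely many hyperplanes. Fix such an $x$.

For real $\zeta$, define a signed measure on $\mathbb R^J$ by

$$
\nu_{t,\zeta}=\sum_{i=0}^kg_i(\zeta x;G_t)\,\delta_{(\eta_0+\Delta_i(t))^\top x}-\sum_{i=0}^kg_i(\zeta x;G_t')\,\delta_{(\eta_0+\Delta_i'(t))^\top x}.
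$$

Let $\nu_{t,\zeta}^b$ collect the terms whose atoms tend to $\omega^b$, and put $c_{b,\alpha}(t,\zeta)=\int(z-\omega^b)^\alpha\,d\nu_{t,\zeta}^b(z)$. Contact $h$ at the input $\zeta x$ and the class $K$ gives $\int F(\zeta z)\,d\nu_{t,\zeta}(z)=O(t^h)$. By Taylor expansion,

$$
\sum_b\sum_{|\alpha|<h}\frac{\zeta^{|\alpha|}}{\alpha!}\,c_{b,\alpha}(t,\zeta)\,(\partial^\alpha F)(\zeta\omega^b)=O(t^h).
$$

Each Taylor coefficient of $c_{b,\alpha}$ in $t$ is a quotient of exponential polynomials in $\zeta$ with no real pole. In particular it lies in $\mathcal M$. Apply Lemma 6 to the coefficient of $t^j$ for each $j<h$. This shows that the first $h$ Taylor coefficients of $c_{b,\alpha}$ vanish identically in $\zeta$ when $|\alpha|<h$. The same holds trivially when $|\alpha|\ge h$.

Now set $\zeta=0$, where the gate equals $(\pi_i)_i$. We obtain $\int P\,d\nu_{t,0}=O(t^h)$ for every polynomial $P$. The choice $P(z)=\langle z-\eta_0^\top x,u\rangle^m$ gives $\Lambda(x,u)=O(t^h)$ along the arc. This holds for all $u$ and a dense set of $x$, so every coefficient of $\Lambda$ is $O(t^h)$. Hence $Q=O(t^{2h})$. ∎
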